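\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Smin}{\Sigma_{\min}}
\newcommand{\cav}{\operatorname{cav}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Autonomous time-evolution, path length and minimal entropy production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much entropy a Markov process with time-independent rates or forces must produce to move the average of a bounded observable along a given path, when the timing is left free.
We consider jump processes and overdamped Langevin systems, with any number of hidden variables and with or without detailed balance.
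If the observable has magnitude at most one and its average travels a total distance $L$, counting every reversal, then the entropy production is at least $L-\ln(1+L)$.
This bound contains no duration, rate or mobility, and it is optimal for every $L$.
More generally, we obtain an exact variational formula for the least entropy production at which any continuous path can be followed to arbitrary accuracy.
The formula is a relative entropy with respect to martingales, and it is approached by jump processes obeying detailed balance.
For a system with two outcomes, a short path near a fixed interior distribution costs half its squared statistical length to leading order, while a long sequence of flips with error probability $\epsilon$ costs $\ln[(1-\epsilon)/\epsilon]$ per flip.
The statistical length alone gives no positive lower bound on the entropy production.
\end{abstract}

\maketitle

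\section{Introduction}

Finite-time thermodynamics describes the cost of a transformation through the geometry of its path.
Examples are thermodynamic length \cite{Sal83,Nul85,Cro07}, optimal transport \cite{Aur11,Nak21,Vu23} and classical speed limits \cite{Shi18}.
In each case, the cost is a squared length divided by a resource, such as the duration, the number of control steps or the dynamical activity.
An external agent who changes the forces slowly enough can make this cost as small as desired.

Many systems have no such agent.
A folding molecule, a closed reaction network or a machine together with its controller evolves under fixed rules.
We call such a process autonomous.
Ito and Dechant \cite{Ito20}, building on Ref.~\cite{Ito18}, studied the geometry of stochastic time-evolution through the Fisher information $I(t)$ about time.
They showed that it limits the speed of every observable and interpreted $\frac12\int I\,dt$ as a thermodynamic cost.
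For autonomous Langevin dynamics, they related it to the entropy production rate $\sigma$ by
\begin{align}
d_t I\le -2I^2/\sigma . \label{ID}
\end{align}
This raises a basic question.
How much entropy must an autonomous system produce to follow a given path, if it may take as long as it likes and contain any number of hidden variables?

Several partial answers are known.
Let $\Sigma(t)$ be the entropy produced up to time $t$.
Transient uncertainty relations give $2t^2I(t)\le\Sigma(t)$ \cite{Liu20,Koy20,Nis25}, but the resulting bound on the length of a path diverges at both short and long times.
Shiraishi and Saito bounded the entropy production of a thermal relaxation by the relative entropy between its endpoints \cite{Shi19}.
Applied piece by piece, this controls the sum of the squared displacements, but not their sum.
Machta argued from a model of a diffusing control parameter that autonomous control costs at least twice the Fisher length of the protocol \cite{Mac15,Bry20}.
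None of these results identifies the minimal cost of a general path.

Our first main result is the inequality $\Sigma\ge L-\ln(1+L)$ for the distance $L$ traveled by the average of any observable of magnitude at most one.
It is optimal for every $L$.
Our second main result is an exact formula for the minimal cost of every continuous path.
We use this formula to determine in which sense statistical length is a thermodynamic cost.
Finally, we show that our inequality and Eq.~\eqref{ID} together give the trade-off between distance, time span and dissipation up to a constant factor.

The proofs use two classical ideas.
Rota represented a reversible Markov evolution by conditional expectations \cite{Rot62}, a method developed by Stein \cite{Ste70}.
Burkholder obtained sharp exponential inequalities for transforms of bounded martingales from special concave functions \cite{Bur84,Ose12}.
Under detailed balance, a bound on $L$ by the initial free energy can be assembled from these results.
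What we add is a martingale representation without detailed balance, whose relative entropy is bounded by the entropy production, together with a converse which shows that it gives the exact physical cost.

\section{A speed limit without time}

Throughout the paper, a \emph{process} is either a Markov jump process on a finite set with constant rates, or an overdamped Langevin system with time-independent force and mobility.
In the second case, we assume enough regularity for the standard relations \eqref{ID} and \eqref{EP}.
All state variables are even under time reversal.
The initial distribution is arbitrary, detailed balance is not assumed, and $k_\text{B}=1$.

Let $\PP$ be the law of the trajectory $x(s)$ on $[0,t]$.
To define $\PP^\dagger$, draw $x(t)$ from its actual distribution and generate the trajectory backward, from $t$ to $0$, with the original transition probabilities.
The total entropy production is \cite{Sei12}
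\begin{align}
\Sigma(t)=\int_0^t ds\,\sigma(s)=D(\PP\Vert\PP^\dagger), \label{EP}
\end{align}
where $D$ denotes the relative entropy.

An observable $r(x)$ takes values in a compact convex set $C\subset\mathbb{R}^d$.
The distance traveled by its average up to time $\tau$ is
\begin{align}
L=\int_0^\tau dt\,\big|d_t\av{r}_t\big| ,
\end{align}
where $|\cdot|$ is the Euclidean norm.
We write
\begin{align}
f(L)=L-\ln(1+L).
\end{align}

\begin{theorem}\label{thm-length}
For every process and every observable with $|r(x)|\le1$,
\begin{align}
\Sigma(\tau)\ge\Sigma(\tau/2)\ge L-\ln(1+L). \label{main}
\end{align}
Conversely, for all $L,\eta>0$, there are a jump process with detailed balance and an observable with values $\pm1$ whose average travels at least $L$, while $\Sigma(\infty)\le f(L)+\eta$.
\end{theorem}

The inequality is proved in Appendix~\ref{app-concave}, and the optimal processes are given in Section~\ref{sec-ladder}.

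The speed limits of Refs.~\cite{Shi18,Vu23} allow time-dependent driving and therefore need a kinetic factor.
For autonomous dynamics, Eq.~\eqref{main} removes this factor.
The cost is $L^2/2$ for short distances and asymptotically one $k_\text{B}$ per unit distance for long ones.
In particular, if a process produces a finite amount of entropy, then the successive swings of every bounded observable have a finite sum.

If a protocol consists of $J$ autonomous stages, the convexity of $f$ gives $\Sigma\ge Jf(L/J)$.
For $J\gg L$, this becomes $L^2/(2J)$, the form known from step equilibration \cite{Nul85,Ans26}.
Here the stages need not reach equilibrium.

We can also observe a whole distribution.
For a measurement with $N$ outcomes $y$, let $r(x)$ be the vector of outcome probabilities in state $x$.
Then $C$ is the probability simplex and $\av{r}_t$ is the observed distribution $P_y(t)$.
Its length in total variation is $L_\text{TV}=\frac12\int_0^\tau dt\sum_y|d_tP_y|$.

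\begin{theorem}\label{thm-tv}
For every process and every measurement with $N\ge2$ outcomes,
\begin{align}
\Sigma(\tau/2)\ge f\big(L_\text{TV}/\sqrt{\ln N}\big). \label{tv}
\end{align}
With hidden states allowed, this is optimal up to a universal factor for all $N$ and $L_\text{TV}$.
\end{theorem}

The proof is also given in Appendix~\ref{app-concave}.
Only the number of observed outcomes enters Eq.~\eqref{tv}, and the number of hidden states does not.

\section{Minimal entropy production along a path}\label{sec-exact}

Both inequalities come from one construction.
Let $r_s(x)$ be the average of $r$ a time $s$ after starting in $x$.
For times $0\le t_0\le\dots\le t_n\le\tau$, define
\begin{align}
R_k=r_{t_k/2}\big(x(t_k/2)\big)\in C . \label{forecast}
\end{align}
This is the forecast of $r$ at time $t_k$, made halfway to that time.
Take the measures $\PP$ and $\PP^\dagger$ on $[0,\tau/2]$.
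Under $\PP$, the Chapman-Kolmogorov equation gives
\begin{align}
\EE_\PP R_k=m_k, \label{means}
\end{align}
with $m_k=\av{r}_{t_k}$.
Under $\QQ=\PP^\dagger$, the state $x(t_{k-1}/2)$ is obtained by evolving $x(t_k/2)$ for a time $(t_k-t_{k-1})/2$.
The same equation therefore gives
\begin{align}
\EE_\QQ[R_{k-1}\mid R_k,\dots,R_n]=R_k . \label{mart}
\end{align}
Thus the forecasts reproduce the observed averages under $\PP$ and form a reverse martingale under $\PP^\dagger$.

Now discard the underlying dynamics.
We call two laws $(\PP,\QQ)$ on $C^{n+1}$ an \emph{admissible pair} for $m=(m_0,\dots,m_n)$ if they satisfy Eqs.~\eqref{means} and \eqref{mart}.
Minimizing $D(\PP\Vert\QQ)$ over such pairs is a convex problem with an explicit dual.
Let $\cav g$ be the least concave majorant of a function $g$ on $C$.
For vectors $\xi=(\xi_0,\dots,\xi_n)$, set
\begin{align}
\Psi_0(z)=e^{\xi_0\cdot z},\qquad \Psi_k(z)=e^{\xi_k\cdot z}\cav\Psi_{k-1}(z).
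\end{align}
With $\Lambda(\xi)=\ln\max_C\Psi_n$, define
\begin{align}
\KK(m_0,\dots,m_n)=\sup_\xi\Big\{\sum_{k=0}^n\xi_k\cdot m_k-\Lambda(\xi)\Big\}. \label{cost}
\end{align}

Let $\gamma:[0,1]\to C$ be a continuous path.
A process \emph{follows $\gamma$ within $\eta$} on $[0,\tau]$ if
\begin{align}
|\av{r}_t-\gamma(s(t))|\le\eta \quad\text{for all } t\in[0,\tau],
\end{align}
for some continuous nondecreasing map $s$ of $[0,\tau]$ onto $[0,1]$.
Take the infimum of $\Sigma(\tau)$ over all such processes, $C$-valued observables and durations.
Its limit as $\eta\to0$ is the minimal entropy production $\Smin[\gamma]$.

\begin{theorem}\label{thm-exact}
Every process and $C$-valued observable satisfy
\begin{align}
\Sigma(\tau/2)\ge\KK\big(\av{r}_{t_0},\dots,\av{r}_{t_n}\big) \label{lower}
\end{align}
for $0\le t_0\le\dots\le t_n\le\tau$.
For every continuous path in $C$,
\begin{align}
\Smin[\gamma]=\sup\KK\big(\gamma(s_0),\dots,\gamma(s_n)\big), \label{exact}
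\end{align}
where the supremum is over all partitions $0=s_0<\dots<s_n=1$.
For a polygon, it is attained at the sequence of vertices.
The value of $\Smin[\gamma]$ is unchanged if only jump processes with detailed balance are allowed.
\end{theorem}

The proof is in Appendices~\ref{app-dual} and \ref{app-realize}.
When $C$ is a simplex, the processes constructed there can be chosen so that the outcome is a function of the state.

For two distributions, $\KK(m_0,m_1)=D(m_0\Vert m_1)$.
Equation~\eqref{lower} then reduces to the bound of Ref.~\cite{Shi19}, whose derivation also involves the half interval.
That bound is therefore the exact cost of a straight path, and Eq.~\eqref{exact} gives the cost of every other path.

Theorem~\ref{thm-exact} also solves an inference problem.
Suppose that we know a sequence of snapshots of a partially observed system, and their order, but not their times.
Each choice of $\xi$ gives a lower bound on the total entropy production that is linear in the data.
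No better bound than their supremum can be both generally valid and stable under small errors in the data.
Moreover, nonconservative forces offer no saving over relaxation in a fixed energy landscape.

\section{Geometric interpretation}

We now compare the exact cost with the statistical length of the observed distribution,
\begin{align}
\LL=\int dt\,\Big[\sum_y\frac{(d_tP_y)^2}{P_y}\Big]^{1/2}.
\end{align}
Like $\Smin$, it depends only on the path.
We set $\LL=\infty$ if the path is not rectifiable.

\begin{theorem}\label{thm-geo}
Let $\gamma$ be a continuous path in the probability simplex.

(a) If all outcome probabilities stay at least $\delta>0$, then
\begin{align}
f(\sqrt\delta\,\LL)\le\Smin[\gamma]\le\LL/\sqrt\delta .
\end{align}

(b) For two outcomes and a fixed final distribution with positive entries, as $\LL\to0$,
\begin{align}
\Smin[\gamma]=\tfrac12\LL^2+O(\LL^3). \label{short}
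\end{align}

(c) There is a sequence of two-outcome paths with $\LL\to\infty$ and $\Smin\to0$.
\end{theorem}

The proof is in Appendix~\ref{app-geo}.
By part (a), a path in the interior of the simplex has finite cost exactly when it has finite statistical length.

Part (b) gives an operational meaning to the cost of Refs.~\cite{Ito18,Ito20}.
The minimum of $\frac{\tau}{2}\int_0^\tau I\,dt$ over all timings of the observed path is $\LL^2/2$.
For short two-outcome paths, this is the true minimal entropy production to leading order, however often the path reverses.

Part (c) shows that no bound in terms of $\LL$ alone holds in general.
The reason is that a small subpopulation can carry a large statistical length cheaply.
This does not contradict the model of Ref.~\cite{Mac15}, which concerns the path of a fluctuating control parameter.
It does show that its conclusion cannot be transferred unchanged to ensemble distributions.

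The Fisher information becomes relevant again when time is limited.
We first note that Eq.~\eqref{ID} also holds for jump processes.
Let $J_{ij}$ be the one-way flux from $j$ to $i$, and let $u_i=d_t\ln p_i$.
Then \cite{Ito20}
\begin{align*}
I&=\sum_{i<j}(J_{ij}-J_{ji})(u_i-u_j),\\
-d_tI&=\sum_{i<j}(J_{ij}+J_{ji})(u_i-u_j)^2 .
\end{align*}
Equation~\eqref{ID} follows from the Cauchy-Schwarz inequality and $2(a-b)^2/(a+b)\le(a-b)\ln(a/b)$.

Integrating Eq.~\eqref{ID} gives $1/I(t)\ge2\int_0^tds/\sigma(s)$.
Since $(t^2/2)^2\le\int_0^tds/\sigma\int_0^tds\,s^2\sigma$, we obtain
\begin{align}
I(t)\le\frac{2}{t^4}\int_0^tds\,s^2\sigma(s),\quad \int_0^{t_1}dt\,tI(t)\le\Sigma(t_1).
\end{align}
For $|r|\le1$, the Cram\'er-Rao bound gives $|d_t\av{r}_t|\le\sqrt{I(t)}$.
By the Cauchy-Schwarz inequality, the distance traveled during $[t_0,t_1]$ thus satisfies
\begin{align}
L^2\le\Sigma(t_1)\ln(t_1/t_0). \label{window}
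\end{align}

Define $\Smin(L,\Theta)$ as the infimum of $\Sigma(t_1)$ over all processes prepared at time zero for which an observable with $|r|\le1$ travels at least $L$ during a window with $\ln(t_1/t_0)\le\Theta$.

\begin{theorem}\label{thm-time}
There is a universal constant $c_0$ such that, for $L>0$ and $\Theta\ge1$,
\begin{align}
1\le\frac{\Smin(L,\Theta)}{\max\{f(L),\,L^2/\Theta\}}\le c_0 .
\end{align}
\end{theorem}

The lower bound follows from Eqs.~\eqref{main} and \eqref{window}.
The upper bound is proved in Section~\ref{sec-brown}.
For a long path, slowing down therefore reduces the cost until $\Theta$ is of order $L$.
Beyond that point, at most a constant factor can be gained.

\section{Examples}

\subsection{Temperature quench of a ladder}\label{sec-ladder}

We first prove that Eq.~\eqref{main} is optimal.
Take levels $j=0,\dots,n$ with energy spacing $h$ in units of the bath temperature, and observe the parity $r=(-1)^j$.
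Prepare the system at $\theta>1$ times the bath temperature.
The equilibrium and initial distributions are
\begin{align*}
\pi_j\propto q^j,\quad p_j\propto\tilde q^{\,j},\qquad q=e^{-h},\quad \tilde q=e^{-h/\theta}.
\end{align*}
Let the upper levels equilibrate first, so that the set $\{j\ge l\}$ reaches internal equilibrium successively for $l=n-1,\dots,0$.
Lemma~\ref{lem-staged} in Appendix~\ref{app-realize} provides constant rates with detailed balance that do this to arbitrary accuracy.

Put $a=(1-q)/(1+q)$ and $\tilde a=(1-\tilde q)/(1+\tilde q)$.
As $n\to\infty$, the average after equilibration of $\{j\ge l\}$ tends to
\begin{align*}
(1-\tilde q)\sum_{j<l}(-\tilde q)^j+(-\tilde q)^la=\tilde a+(-\tilde q)^l(a-\tilde a).
\end{align*}
These values trace a path of length
\begin{align}
\sum_{l\ge0}\tilde q^{\,l}(1+\tilde q)(a-\tilde a)=\frac{\tanh(h/2)}{\tanh[h/(2\theta)]}-1 ,
\end{align}
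which tends to $\theta-1$ as $h\to0$.

The entropy production is at most $D(p\Vert\pi)$.
As $n\to\infty$, this converges to the relative entropy of two geometric laws.
They are coarse-grainings of exponential laws with means $\theta$ and $1$, so the limit is at most $\theta-1-\ln\theta=f(\theta-1)$.
Choosing $\theta$ slightly larger than $1+L$ proves the converse in Theorem~\ref{thm-length}.

\subsection{Repeated flipping of a bit}

Suppose that a bit must alternate $n$ times, and that at each turning point it is wrong with probability $\epsilon$.

\begin{theorem}\label{thm-flip}
Fix $0<\epsilon<1/2$.
Let $\gamma_n$ be the two-outcome path with $n$ straight legs that alternate between $(1-\epsilon,\epsilon)$ and $(\epsilon,1-\epsilon)$.
Then
\begin{align}
\lim_{n\to\infty}\frac{\Smin[\gamma_n]}{n}=\ln\frac{1-\epsilon}{\epsilon}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app-flip}.
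Applying the bound of Ref.~\cite{Shi19} to each leg gives a value smaller by the factor $1-2\epsilon$.
For weak oscillations, that bound is quadratic in the amplitude, while the true cost per flip is linear.
A logarithmic divergence at small error is also known for computation under time-symmetric driving \cite{Rie20}.

\subsection{Brownian motion}\label{sec-brown}

The optimal scaling does not require a designed energy landscape.
Consider free diffusion, $\partial_tP=\nabla^2P$, in $2M$ dimensions.
Start from a centered Gaussian with variance $2$ in each coordinate.
Then $\Sigma(t)=M\ln(1+t)$, and $|x|^2/[4(1+t)]$ has a gamma distribution with shape $M$.
For $r=\cos(\sqrt M\ln|x|^2+\phi)$, we find
\begin{align}
\av{r}_t=A\cos\big(\sqrt M\ln(1+t)+\phi+\phi_0\big),
\end{align}
with a constant phase $\phi_0$ and amplitude
\begin{align*}
A=\frac{|\Gamma(M+i\sqrt M)|}{\Gamma(M)}=\prod_{k\ge0}\Big[1+\frac{M}{(M+k)^2}\Big]^{-1/2}\ge\frac1e .
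\end{align*}
Oscillations can thus keep a constant amplitude while the Fisher information decreases.
They slow down, and each one produces the same amount of entropy.

Use the window $[1,e^\vartheta]$ with $\vartheta\ge1$, during which $\ln(1+t)$ increases by at least $\vartheta/2$.
Averaging over $\phi$ shows that some phase gives a distance of at least $\sqrt M\vartheta/(\pi e)>\sqrt M\vartheta/9$.
The entropy production is at most $2M\vartheta$.

There are three cases.
If $9L\ge\Theta$, choose $\vartheta=\Theta$ and $M=\lceil(9L/\Theta)^2\rceil$, which costs at most $324L^2/\Theta$.
If $1\le9L<\Theta$, choose $M=1$ and $\vartheta=9L$, which costs at most $18L$.
If $9L<1$, use instead a symmetric two-state process with $\av{r}_t=4Le^{-t}$.
It travels more than $L$ during $[1,e]$ and costs at most $16L^2$.
Since $f(L)\ge\frac14\min\{L,L^2\}$, this completes the proof of Theorem~\ref{thm-time}.

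\section{Discussion}

An autonomous process cannot traverse a nonconstant path reversibly by going slowly.
The cost that remains is given by Eq.~\eqref{exact}, and its sharp consequence in terms of distance alone is Eq.~\eqref{main}.
Both can be evaluated from observed averages without a model of the hidden variables.

The restriction to even variables is essential, since a frictionless inertial oscillator moves forever without dissipation.
Approaching the exact minimum may require many hidden states and widely separated rates.
We have not determined the exact cost when the timing of the path is prescribed, nor the best constants in Theorems~\ref{thm-tv} and \ref{thm-time}.

\onecolumngrid
\appendix

\section{Duality for the martingale cost}\label{app-dual}

We use the Gibbs variational principle: for bounded $G$,
\begin{align}
\ln\EE_\QQ e^G=\max_\PP\{\EE_\PP G-D(\PP\Vert\QQ)\}. \label{gibbs}
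\end{align}
Write $\FF_k$ for the information contained in $R_k,\dots,R_n$.
Let $\KK_0(m)$ be the infimum of $D(\PP\Vert\QQ)$ over finitely supported admissible pairs for $m$, with $\KK_0(m)=\infty$ if there is none.
The optimization over martingales by concave envelopes in the next proof is a standard device \cite{Aum95}.

\begin{lemma}\label{lem-dual}
The maximum of $\EE_\QQ\exp(\sum_k\xi_k\cdot R_k)$ over laws satisfying Eq.~\eqref{mart} is $e^{\Lambda(\xi)}$.
Every admissible pair for $m$ satisfies $D(\PP\Vert\QQ)\ge\KK(m)$.
Moreover, $\KK$ is the lower semicontinuous envelope of $\KK_0$.
\end{lemma}

\noindent\emph{Proof.}
Let $g\ge0$ be upper semicontinuous on $C$.
The value $\cav g(z)$ is the supremum of $\sum_iw_ig(z_i)$ over convex combinations $\sum_iw_iz_i=z$.
By Carath\'eodory's theorem, $d+2$ points suffice.
By compactness, the supremum is attained and $\cav g$ is again upper semicontinuous.
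This applies successively to every $\Psi_k$.

We claim that, under Eq.~\eqref{mart},
\begin{align}
\EE_\QQ\Big[\exp\Big(\sum_{j\le k}\xi_j\cdot R_j\Big)\,\Big|\,\FF_k\Big]\le\Psi_k(R_k).
\end{align}
For $k=0$ this is an identity.
The induction step follows from Jensen's inequality,
$\EE_\QQ[\Psi_{k-1}(R_{k-1})\mid\FF_k]\le\cav\Psi_{k-1}(R_k)$.
Equality holds throughout if each $R_k$ is split according to an optimal convex combination.
Starting from a maximizer $R_n$ of $\Psi_n$, we obtain a finitely supported law that attains $e^{\Lambda(\xi)}$.
This proves the first statement, and the second follows from Eq.~\eqref{gibbs}.

Conditions \eqref{means} and \eqref{mart} are linear in the laws, and $D$ is jointly convex.
Hence $\KK_0$ is convex.
It is nonnegative and vanishes on constant sequences, so it is proper.
By Eq.~\eqref{gibbs} and the first statement, its convex conjugate is $\Lambda$.
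Thus $\KK$ is its biconjugate, which for a proper convex function is the lower semicontinuous envelope \cite{Roc70}. \hfill$\square$

\medskip
In a finitely supported pair with $D(\PP\Vert\QQ)<\infty$, we may replace the $\QQ$-law of $R_n$ by its $\PP$-law, keeping the conditional laws given $R_n$.
This preserves admissibility and, by the chain rule, does not increase $D$.
We call the resulting pair \emph{normalized}.

As an application, let $C$ be a simplex and $n=1$.
In a normalized pair, an outcome drawn from $R_0$ has law $m_0$ under $\PP$ and law $m_1$ under $\QQ$.
Data processing and the lower semicontinuity of $D$ give $\KK(m_0,m_1)\ge D(m_0\Vert m_1)$.
Equality is obtained by fixing $R_1=m_1$ and letting $R_0$ be a random vertex of the simplex.
Repeating entries in this construction gives
\begin{align}
\KK(m,\dots,m,m',\dots,m')\le D(m\Vert m') . \label{step}
\end{align}

\section{Realization by staged relaxation}\label{app-realize}

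Let $\pi>0$ and $p$ be distributions on a finite set, and let $r$ be an observable.
Let $\FF_0,\dots,\FF_n$ be successively coarser partitions, where $\FF_0$ consists of single states.
Denote the conditional expectation under $\pi$ given $\FF_k$ by $\Pi_k$.
The following dynamics is of the hierarchical type studied in Ref.~\cite{Ogi85}.

\begin{lemma}\label{lem-staged}
Start from $p$.
For each $k=1,\dots,n$, redraw the state at rate $\varepsilon^k$ from $\pi$ conditioned on its current block of $\FF_k$.
This process obeys detailed balance and has $\Sigma(\infty)\le D(p\Vert\pi)$.
As $\varepsilon\to0$, it follows the polygon with vertices $m_k=\EE_p\Pi_kr$ within $O(\sqrt\varepsilon)$ on a finite time interval.
\end{lemma}

\noindent\emph{Proof.}
The generator $\sum_k\varepsilon^k(\Pi_k-1)$ is self-adjoint in $L^2(\pi)$, which is detailed balance.
Therefore $\Sigma(t)=D(p\Vert\pi)-D(p_t\Vert\pi)\le D(p\Vert\pi)$.

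Since $\Pi_j\Pi_k=\Pi_{\max(j,k)}$, we have $\av{r}_t=\sum_kw_k(t)m_k$.
Here $w_k(t)$ is the probability that $k$ is the largest index used up to time $t$, with $k=0$ if none has been used.
Put $T_0=0$ and $T_k=\varepsilon^{-k-1/2}$ for $k\ge1$, and let $t\in[T_{k-1},T_k]$.
An index larger than $k$ has been used with probability at most $n\sqrt\varepsilon$.
If $k\ge2$, the index $k-1$ has been used with probability at least $1-e^{-1/\sqrt\varepsilon}$.
Hence, uniformly on this interval,
\begin{align}
\av{r}_t=e^{-\varepsilon^kt}m_{k-1}+(1-e^{-\varepsilon^kt})m_k+O(\sqrt\varepsilon).
\end{align}
The coefficient of $m_k$ increases from $O(\sqrt\varepsilon)$ to $1-O(\sqrt\varepsilon)$, so the process follows the $k$th side of the polygon. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm-exact}.}
The laws of the forecasts \eqref{forecast} under $\PP$ and $\PP^\dagger$ form an admissible pair.
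By data processing and Eq.~\eqref{EP}, its relative entropy is at most $\Sigma(\tau/2)$.
Lemma~\ref{lem-dual} gives Eq.~\eqref{lower}.

If a process follows $\gamma$ within $\eta$, choose ordered times with $s(t_k)=s_k$.
For every $\xi$,
\begin{align}
\Sigma(\tau)\ge\sum_k\xi_k\cdot\gamma(s_k)-\Lambda(\xi)-\eta\sum_k|\xi_k| .
\end{align}
Letting $\eta\to0$, and then optimizing over $\xi$ and the partition, proves that $\Smin[\gamma]$ is at least the supremum in Eq.~\eqref{exact}.

For the converse, let $\KK(m)<\infty$ and $\eta>0$.
By Lemma~\ref{lem-dual}, there is a finitely supported admissible pair whose means are within $\eta$ of the $m_k$ and for which $D(\PP\Vert\QQ)\le\KK(m)+\eta$.
Use the support of $\QQ$ as the state space, with $\pi=\QQ$, $p=\PP$ and $r=R_0$.
Let $\FF_k$ be the partition generated by $R_k,\dots,R_n$.
Equation~\eqref{mart} gives $\Pi_kr=R_k$.
By Lemma~\ref{lem-staged}, we can therefore follow the polygon through $m_0,\dots,m_n$ within $2\eta$, with detailed balance and at a cost of at most $\KK(m)+\eta$.

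This proves the statement about polygons.
A continuous path is a uniform limit of inscribed polygons, each of which costs at most the supremum in Eq.~\eqref{exact}.
This proves the general statement.

If $C$ is a simplex, append to the state an outcome $y$ drawn from $R_0$ under both laws, and observe $y$.
This changes neither the relative entropy nor the vertices of the polygon. \hfill$\square$

\section{Bounds in terms of length}\label{app-concave}

The next lemma applies Burkholder's method of special concave functions \cite{Bur84,Ose12}.

\begin{lemma}\label{lem-concave}
Let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$, and let $\psi>0$ be continuous on $C$.
Suppose that $z\mapsto e^{\zeta\cdot z}\psi(z)$ is concave whenever $\|\zeta\|_*\le\lambda$.
Then
\begin{align}
\KK(m_0,\dots,m_n)\ge\lambda\sum_{k=1}^n\|m_{k-1}-m_k\|-\ln\frac{\psi(m_n)}{\min_C\psi}. \label{certificate}
\end{align}
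\end{lemma}

\noindent\emph{Proof.}
The right-hand side is continuous in $m$, so by Lemma~\ref{lem-dual} it suffices to bound $\KK_0$.
Take a normalized pair.
Choose $\zeta_k$ with $\|\zeta_k\|_*\le\lambda$ and $\zeta_k\cdot(m_{k-1}-m_k)=\lambda\|m_{k-1}-m_k\|$.
Jensen's inequality gives
\begin{align}
\EE_\QQ\big[e^{\zeta_k\cdot(R_{k-1}-R_k)}\psi(R_{k-1})\mid\FF_k\big]\le\psi(R_k).
\end{align}
Set $G=\sum_k\zeta_k\cdot(R_{k-1}-R_k)$ and apply this for $k=1,\dots,n$ in turn.
We obtain
\begin{align}
\EE_\QQ[e^G\psi(R_0)]\le\EE_\QQ\psi(R_n)\le\psi(m_n).
\end{align}
The last step uses normalization and the concavity of $\psi$, which is the case $\zeta=0$.
Thus $\EE_\QQ e^G\le\psi(m_n)/\min_C\psi$, and Eq.~\eqref{gibbs} completes the proof. \hfill$\square$

\medskip
\noindent\emph{Proof of Eq.~\eqref{main}.}
Let $C$ be the Euclidean unit ball and $0<\lambda<1$.
Take
\begin{align}
\psi(z)=e^{s}(1-s),\qquad s=\lambda|z| . \label{psi}
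\end{align}
The function $F=-\ln\psi$ is twice continuously differentiable.
For $z\neq0$, its gradient is $\lambda s(1-s)^{-1}z/|z|$.
Its Hessian has eigenvalue $\lambda^2/(1-s)^2$ in the radial direction and $\lambda^2/(1-s)$ in the other directions.
The function $e^{\zeta\cdot z-F}$ has a negative semidefinite Hessian exactly when $v^T(\nabla^2F)^{-1}v\le1$, where $v=\zeta-\nabla F$.
If $|\zeta|\le\lambda$ and $\zeta$ has radial component $\lambda c$, then
\begin{align}
v^T(\nabla^2F)^{-1}v\le[(1-s)c-s]^2+(1-s)(1-c^2)=1-s(1-s)(1+c)^2\le1 .
\end{align}
By continuity this also holds at $z=0$, so Lemma~\ref{lem-concave} applies.

We have $e^\lambda(1-\lambda)\le\psi\le1$.
Combining Eqs.~\eqref{lower} and \eqref{certificate} and refining the partition gives
\begin{align}
\Sigma(\tau/2)\ge\sup_{0<\lambda<1}\{\lambda L+\lambda+\ln(1-\lambda)\}=f(L), \label{legendre}
\end{align}
with the optimum at $\lambda=L/(1+L)$. \hfill$\square$

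\medskip
\noindent\emph{Proof of Theorem~\ref{thm-tv}.}
We use the Shannon entropy $H(z)=-\sum_yz_y\ln z_y$ to control a martingale of probability vectors, as in Ref.~\cite{Ney13}.
Fix $0<\theta<1$ and set
\begin{align}
\lambda=\frac{\theta}{2\sqrt{\ln N}},\qquad c=\frac{1}{4\lambda^2}-\ln N>0,\qquad \psi=\sqrt{c+H}.
\end{align}
At an interior point, differentiate $F=-\ln\psi$ along a direction $v$ tangent to the simplex.
We have $c+H\le1/(4\lambda^2)$ and $\sum_yv_y^2/z_y\ge\|v\|_1^2$.
Hence, for $\|\zeta\|_\infty\le\lambda$,
\begin{align}
F''=\frac{\sum_yv_y^2/z_y}{2(c+H)}+2F'^2\ge2\lambda^2\|v\|_1^2+2F'^2\ge(\zeta\cdot v-F')^2 .
\end{align}
Thus $e^{\zeta\cdot z}\psi$ is concave in the interior, and by continuity on the whole simplex.
Lemma~\ref{lem-concave} with the $\ell^1$ norm gives, for $\ell=L_\text{TV}/\sqrt{\ln N}$,
\begin{align}
\Sigma(\tau/2)\ge\theta\ell+\tfrac12\ln(1-\theta^2)\ge\theta\ell+\theta+\ln(1-\theta).
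\end{align}
The supremum over $\theta$ is $f(\ell)$.

For optimality, put $M=\lfloor\log_2N\rfloor$ and use only outcomes $y\in\{-1,1\}^M$.
Let $U$ be their uniform law.
We describe an admissible pair in the direction of decreasing index, starting at $U$.
In one round, signs $b_1,\dots,b_M$ are drawn successively, and after $j$ draws the current point is
\begin{align}
\tfrac12U+\tfrac12U(\,\cdot\mid y_1=b_1,\dots,y_j=b_j).
\end{align}
Under $\QQ$, the signs are independent and fair.
Between rounds, the point returns to $U$ with probability $1/2$.
Otherwise, it moves to the point mass at $b$ and stays there.
This is a martingale.
Under $\PP$, the signs are independent with mean $\beta\in(0,1]$, and the point always returns to $U$ between rounds.

Each draw adds at most $\beta^2$ to the relative entropy and moves the $\PP$-mean by $\beta/4$ in total variation.
Each return adds $\ln2$ to the relative entropy.
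Let $u=L_\text{TV}/\sqrt M$ for the desired length.
If $u\le1/4$, one round with $\beta=4u/\sqrt M$ suffices and costs at most $16u^2$.
If $u>1/4$, then $\lceil4u\rceil$ rounds with $\beta=1/\sqrt M$ suffice and cost at most $16u$.
Since $u\le\sqrt2\,\ell$ and $f(\ell)\ge\frac14\min\{\ell,\ell^2\}$, both costs are at most a universal multiple of $f(\ell)$.
The construction of Appendix~\ref{app-realize}, applied to a slightly larger length, gives the required process. \hfill$\square$

\section{Comparison with statistical length}\label{app-geo}

For distributions $m_k$ with positive entries,
\begin{align}
\KK(m_0,\dots,m_n)\le\sum_{k=1}^n\ln\max_y\frac{m_{k-1}(y)}{m_k(y)} . \label{upper}
\end{align}
To see this, let $\PP$ be concentrated on the sequence $m$ itself.
Under $\QQ$, start at $m_n$ and move from $m_k$ to $m_{k-1}$ with probability $q_k=\min_ym_k(y)/m_{k-1}(y)$.
Otherwise, move to the distribution $(m_k-q_km_{k-1})/(1-q_k)$ and stay there.
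This pair is admissible, and its relative entropy is at most $-\sum_k\ln q_k$.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm-geo}.}
(a) The simplex lies in the unit ball, and the Euclidean length of $\gamma$ is at least $\sqrt\delta\,\LL$.
The lower bound follows from Eqs.~\eqref{exact} and \eqref{certificate}, as in Eq.~\eqref{legendre}.
For the upper bound, we may assume $\LL<\infty$ and parameterize $\gamma$ by statistical length.
Then every $\ln\gamma_y$ is Lipschitz with constant $1/\sqrt\delta$, and Eq.~\eqref{upper} applies.

(b) Identify the simplex with $[-1,1]$ through the mean of a $\pm1$ outcome.
Let $c\in(-1,1)$ be the final point and $L$ the ordinary length.
The statistical line element is $|dz|/\sqrt{1-z^2}$, so $\LL=L/\sqrt{1-c^2}+O(L^2)$.
For the function \eqref{psi},
\begin{align}
\ln[\psi(c)/\psi(1)]=\tfrac12\lambda^2(1-c^2)+O(\lambda^3).
\end{align}
Equation~\eqref{certificate} with $\lambda=L/(1-c^2)$ gives the lower bound in Eq.~\eqref{short}.

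For the upper bound, take any partition, with points $m_k$ and $m_n=c$.
Put $\Delta_j=m_{j-1}-m_j$ and $L'=\sum_j|\Delta_j|\le L$.
If $L'=0$, the cost is zero.
Otherwise,
\begin{align}
m_k=\sum_{j=1}^n\frac{|\Delta_j|}{L'}\big(c+L'\operatorname{sgn}(\Delta_j)\,\mathbf{1}_{k<j}\big).
\end{align}
Thus $m$ is a convex combination of sequences with a single step from $c\pm L'$ to $c$.
By Eq.~\eqref{step}, each costs at most the corresponding binary relative entropy, which is $L'^2/[2(1-c^2)]+O(L^3)$.
The convexity of $\KK$ gives the upper bound.

(c) Let the probability of one outcome alternate between $\delta$ and $2\delta$ along $n$ legs, with $\delta<1/3$.
Its sequence of vertices is a convex combination of two others.
The first alternates between $1/3$ and $2/3$ and has weight $3\delta$, and the second is constantly zero.
Convexity and Eq.~\eqref{upper} give $\Smin\le3\delta n\ln2$, whereas $\LL\ge2(\sqrt2-1)n\sqrt\delta$.
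Take $n=\lceil\delta^{-3/4}\rceil$ and let $\delta\to0$. \hfill$\square$

\section{Cost of repeated flips}\label{app-flip}

We prove Theorem~\ref{thm-flip}.
Identify the simplex with $[-1,1]$, so that the vertices of $\gamma_n$ are $m_k=(-1)^ka$ with $a=1-2\epsilon$.
Equation~\eqref{upper} gives
\begin{align}
\Smin[\gamma_n]\le n\ln\frac{1+a}{1-a}=n\ln\frac{1-\epsilon}{\epsilon}.
\end{align}

For the lower bound, fix $0<\rho<1$ and define
\begin{align}
b=\rho a,\qquad \mu=\frac{2}{1-b^2},\qquad g(z)=\mu z-\ln\frac{1+z}{1-z},\qquad \kappa=g(b).
\end{align}
The function $g$ increases on $[-b,b]$, so $\kappa\ge g(0)=0$.
Let
\begin{align}
\psi(z)=\begin{cases}1+z,&-1\le z\le b,\\ e^{\mu z-\kappa}(1-z),&b\le z\le1.\end{cases}
\end{align}
Both pieces have value $1+b$ and slope $1$ at $z=b$.
The second derivative of the second piece has the sign of $\mu(1-z)-2$, which is negative.
Hence $\psi$ is concave.
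It also satisfies
\begin{align}
e^{\mu z}\psi(-z)\le e^\kappa\psi(z). \label{eigen}
\end{align}
Indeed, for $z\ge b$ this is an equality.
For $|z|\le b$ it is the inequality $g(z)\le\kappa$.
For $z\le-b$ it reads $e^{-\kappa}(1+z)\le e^\kappa(1+z)$.

Now let $\QQ$ satisfy Eq.~\eqref{mart}, and put $Y_k=\rho(-1)^kR_k$.
Then $\EE_\QQ[Y_{k-1}\mid\FF_k]=-Y_k$.
Equation~\eqref{eigen} and Jensen's inequality give
\begin{align}
\EE_\QQ\big[e^{\mu Y_{k-1}}\psi(-Y_{k-1})\mid\FF_k\big]\le e^\kappa\psi(-Y_k).
\end{align}
Iterating for $k=1,\dots,n$, we find
\begin{align}
\ln\EE_\QQ\exp\Big(\mu\sum_{k<n}Y_k\Big)\le n\kappa+B,\qquad B=\ln\frac{\max_{[-1,1]}\psi}{\min_{[-\rho,\rho]}\psi}<\infty .
\end{align}
By Lemma~\ref{lem-dual}, $\Lambda(\xi)\le n\kappa+B$ for the choice $\xi_k=\rho\mu(-1)^k$ when $k<n$ and $\xi_n=0$.
Equation~\eqref{cost} therefore yields
\begin{align}
\Smin[\gamma_n]\ge n(\mu b-\kappa)-B=n\ln\frac{1+b}{1-b}-B .
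\end{align}
Divide by $n$, let $n\to\infty$, and then let $\rho\to1$. \hfill$\square$

\end{document}
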